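\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\n}{\mathbf n}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bp}{\mathbf p}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Robust Sparse Phase Retrieval with Binary and Phase-Only Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the sets of numbers from which the entries of a compressive phase
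retrieval matrix can be taken. If an alphabet allows all $3$-sparse vectors to be
recovered from any number of intensities, then it allows uniform, noise-robust,
polynomial-time recovery of nearly $s$-sparse vectors from
$\mathcal O(s\log(eN/s))$ intensities. In particular, $\{0,1\}$ suffices for real
vectors and $\{0,1,i\}$ for complex vectors. The same number of $0/1$ masks recovers
complex vectors up to conjugation, and the same number of phase-only masks recovers
every $s$-sparse vector with at least three nonzero entries.
\end{abstract}

\maketitle

\section{Introduction}

The compressive phase retrieval problem asks for an approximation to a nearly
$s$-sparse vector $\x\in\C^N$, up to a global phase, given $M\ll N$ noisy intensities
\begin{equation}\label{eq:data}
\bb=|\cA\x|^2+\n .
\end{equation}
Here $\cA\in\C^{M\times N}$, the squared modulus is taken entrywise, and
$\n\in\R^M$ is arbitrary. Iwen, Viswanathan and Wang \cite{IVW} solved this problem in
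polynomial time with $M=\mathcal O(s\log(eN/s))$. They take $\cA=\cP\cC$, where $\cP$
is a phase retrieval matrix and $\cC$ is a compressive sensing matrix, and invert the
two factors in turn. Related product constructions appear in \cite{BR,PLR,YPB}.

Multiplying two matrices gives up control of the entries. However, the rows of $\cA$
are often masks displayed by a device with very few states. A micromirror is either on
or off, and a phase shifter offers a few values of modulus one. This suggests the
following question: \emph{for which alphabets $\Omega\subset\C$ can the guarantee of
\cite{IVW} be achieved by a matrix with all of its entries in $\Omega$?} Rasekh and
Madhow \cite{RM} met this obstacle for antenna arrays. They use coarsely quantized
phases, for which the factorization is only approximate.

The rigorous results known to us fall into three groups. The first concerns independent
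entries. Krahmer and Liu \cite{KL} proved stable uniqueness for Bernoulli measurements
of sufficiently flat vectors, but efficient recovery is established with
$\mathcal O(N)$ measurements \cite{KL,KS,HL}, or with $\mathcal O(s^2\log N)$ for
centered entries of nonconstant modulus \cite{CCG}. The second group consists of
hashing constructions \cite{Nakos,LN}. These use a near-linear number of measurements,
but, apart from a result for nonnegative vectors, they succeed for each fixed $\x$
rather than for all $\x$ at once. The third is the polarization method \cite{ABFM},
adapted to sparse vectors by Bandeira and Mixon \cite{BM}, which is the closest to our
approach. It measures linear combinations of pairs of rows. Starting from sign vectors
this gives a finite alphabet, but one that is dictated by the method and has several
moduli. We know of no uniform polynomial-time guarantee with a near-linear number of
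$0/1$ masks, or of phase-only masks, for signed or complex vectors.

In this note we answer the question. A complex alphabet works if and only if it lies
neither on a line nor on a circle centered at the origin. A real alphabet works for
real vectors if and only if it contains two different absolute values. We also treat
the two most common alphabets which fail this test. Masks with entries $0$ and $1$
cannot distinguish $\x$ from $\overline\x$, and we show that they lose nothing else.
Phase-only masks confuse certain $2$-sparse vectors, and we show that they recover
every sparse vector with larger support. The noise amplification is then inversely
proportional to the distance from $\x$ to the $2$-sparse vectors, and no flatness
assumption is needed. In every case we use $\mathcal O(s\log(eN/s))$ masks and a
polynomial-time decoder which does not need to know the noise level.

Our matrix is again a product $\cP\cC$, arranged so that the multiplication only copies
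entries of $\cP$. The price is that $\cP$ is block diagonal, so each block of $\cC\x$ is
recovered with its own unknown phase. As in \cite{ABFM,BM}, an expander graph is used
to align these phases.

\section{Background}

This section fixes notation and collects the known results that we use. Write
$[q]=\{1,\dots,q\}$, and let $\sigma_s(\x)_p$ be the $\ell_p$ distance from $\x$ to
the $s$-sparse vectors. Constants implied by $\lesssim$, $\gtrsim$ and $\mathcal O$
depend at most on the alphabet.

\subsection{Compressive Sensing}

We need the upper half of the restricted isometry property
\cite[Theorem 9.2]{FR}.

\begin{thm}\label{thm:rip}
Let $B\in\R^{m\times N}$ have i.i.d.\ bounded entries with mean zero and variance
$v>0$. There is a constant $K$, depending only on their law, such that if
$m\ge KS\log(eN/S)$, then with probability at least $1-2e^{-m/K}$ every $S$-sparse
$\z\in\C^N$ satisfies $\|B\z\|_2^2\le2vm\|\z\|_2^2$.
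\end{thm}

Our lower bounds will come from the Vapnik--Chervonenkis inequality
\cite[Theorem 12.5]{DGL} and the standard count of sign patterns
\cite[Theorem 6.2.1]{Mat}.

\begin{thm}\label{thm:vc}
\textup{(i)} Suppose that a family of events in a finite probability space cuts out at
most $\Pi$ different subsets from any $m$ points. Then, with probability at least
$1-8\Pi e^{-m\varepsilon^2/32}$, the frequency of every event of the family among $m$
independent samples is within $\varepsilon$ of its probability.

\textup{(ii)} If $n\ge\ell\ge2$, then $n$ real polynomials of degree at most $k$ in
$\ell$ variables take at most $(50kn/\ell)^\ell$ sign patterns in $\{-,0,+\}^n$.
\end{thm}

\subsection{Phase Retrieval}

Define
\[
d(\y,\z)=\min_{|\zeta|=1}\|\y-\zeta\z\|_2,\qquad
d_*(\y,\z)=\min\{d(\y,\z),d(\y,\overline\z)\},\qquad
\iota(\z)=\min_{|\zeta|=1}\|\im(\zeta\z)\|_2 .
\]
Thus $\iota(\z)$ is the distance from $\z$ to the complex multiples of real vectors,
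and $d(\z,\overline\z)=2\iota(\z)$. The functions $\|\cdot\|_2$, $\iota$ and
$\sigma_2(\cdot)_2$ are all $1$-Lipschitz with respect to $d_*$. The next inequalities
are well known; see, e.g., \cite{Tu}.

\begin{lem}\label{lem:lift}
With $d=d(\y,\z)$ and $d_*=d_*(\y,\z)$ one has
\[
\max\{\|\z\|_2,d\}\,d\le2\|\y\y^*-\z\z^*\|_F,\qquad
\max\{\iota(\z),d_*\}\,d_*\le2\|\re(\y\y^*-\z\z^*)\|_F .
\]
\end{lem}

\begin{proof}
For the first inequality let $Y=\y$ and $Z=\z$. For the second let
$Y=[\re\y,\im\y]$ and $Z=[\re\z,\im\z]$, so that the smallest singular value of $Z$ is
$\iota(\z)$. Multiply $Z$ on the right by a phase, or by an orthogonal matrix, to make
$Y^*Z\succeq0$. Put $E=Y-Z$ and $F=Y+Z$. Then $\|E\|_F$ is the distance in question,
$2(YY^*-ZZ^*)=EF^*+FE^*$, and $E^*F$ is Hermitian. Hence
$2\|YY^*-ZZ^*\|_F^2\ge\tr(E^*EF^*F)$. Now use $F^*F\succeq Z^*Z$,
$F^*F\succeq E^*E$, and $\tr((E^*E)^2)\ge\|E\|_F^4/2$.
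\end{proof}

\subsection{Expander Graphs}

Let $D=500$. For every large $m$ there is a simple $D$-regular graph $G=(V,E)$ on $m$
vertices whose second largest adjacency eigenvalue is at most $D/10$. Indeed, a random
regular graph has this property with high probability \cite{Fri}. We fix such a graph,
and assume for convenience that $400$ divides $m$.

\section{A Local Two-Stage Technique for Prescribed Alphabets}

Fix $q=25000$ and $Q=q^2$. For each vertex $u\in V$ and each $j\in[N]$, draw a label
$h_u(j)\in[q]$ independently and uniformly. An edge $e=uv$ then sorts the coordinates
of $\x$ into $Q$ bins, with sums
\begin{equation}\label{eq:bins}
\y_e(k,l)=\sum_{j:\ h_u(j)=k,\ h_v(j)=l}x_j,\qquad (k,l)\in[q]^2 .
\end{equation}
Let $\cC$ be the $0/1$ matrix for which $\cC\x=(\y_e)_{e\in E}$.

Every $\mathbf a\in\Omega^Q$ defines a real linear functional
$H\mapsto\sum_{k,l\le Q}H_{kl}a_k\overline{a_l}$ on the Hermitian $Q\times Q$ matrices.
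Choose at most $Q^2$ vectors $\mathbf a$ whose functionals span all of these, and let
them be the rows of a matrix $\cP_0$. This matrix depends only on $\Omega$. We measure
with
\begin{equation}\label{eq:A}
\cA=(I_{|E|}\otimes\cP_0)\,\cC .
\end{equation}
The entry of $\cA$ in row $(uv,\mathbf a)$ and column $j$ is the entry of $\mathbf a$
indexed by $(h_u(j),h_v(j))$. So $\cA$ has entries in $\Omega$, and it has
$M=\mathcal O(m)$ rows. Recording functions of a few symbols in this way is
reminiscent of the long code \cite{BGS}.

Let $\F$ be $\R$ or $\C$. Call $\Omega\subset\F$ \emph{spanning} if the differences of
its elements span $\F$ over $\R$. For $\F=\R$ this means that $\Omega$ has at least two
elements, and for $\F=\C$ that it lies on no line. We consider three cases, each with
a distance $\rho$ and a measure of signal strength $\mu$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
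\begin{tabular}{cllcc}
 & alphabet & examples & $\rho$ & $\mu(\x)$\\ \hline
(a) & spanning, nonconstant modulus & $\{0,1\}\subset\R$, \ $\{0,1,i\}\subset\C$
    & $d$ & $\|\x\|_2$\\
(b) & spanning, constant modulus & $\{\pm1\}\subset\R$, \ $\{\pm1,i\}\subset\C$
    & $d$ & $\sigma_2(\x)_2$\\
(c) & $\F=\C$, $\Omega\subset\R$, nonconstant modulus & $\{0,1\}\subset\C$
    & $d_*$ & $\iota(\x)$
\end{tabular}
\end{center}

\begin{thm}\label{thm:main}
In each of these cases there are a constant $C$, depending only on $\Omega$, and a
polynomial-time decoder $\bb\mapsto\hat\x$ with the following property. Let $N\ge3$,
$1\le s\le N$, and $m\ge Cs\log(eN/s)$. With probability at least $1-e^{-m/C}$ the
matrix \eqref{eq:A} is such that
\begin{equation}\label{eq:main}
\rho(\hat\x,\x)\le C\left(\frac{\sigma_s(\x)_1}{\sqrt s}
+\frac{\|\n\|_1}{M\,\mu(\x)}\right)
\end{equation}
holds for all $\n\in\R^M$ and all $\x\in\F^N$ with $\mu(\x)>0$. In case \textup{(b)} we
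also require $\mu(\x)\ge C\sigma_s(\x)_1/\sqrt s$. In cases \textup{(a)} and
\textup{(c)} the bound also holds, for all $\x\in\F^N$, with $(\|\n\|_1/M)^{1/2}$ in
place of the last term.
\end{thm}

The decoder solves $\mathcal O(m)$ semialgebraic problems of fixed dimension, at most
two semidefinite programs of order at most $m$, and one $\ell_1$-regularized
regression. As in \cite{IVW}, we treat these as being solved exactly. The proof uses
each minimizer only by comparing its objective value with that of the truth, so
approximate minimizers can be used at the cost of an additive error.

Case (a) settles the question from the introduction.

\begin{cor}\label{cor}
For $\Omega\subset\F$ the following are equivalent.
\begin{enumerate}
\item[(i)] For some $N\ge3$, some matrix with entries in $\Omega$ determines all
$3$-sparse vectors in $\F^N$, up to a global phase, from their intensities.
\item[(ii)] $\Omega$ is spanning and has nonconstant modulus.
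\item[(iii)] For all $N\ge3$ and $s\le N$, some matrix with entries in $\Omega$ and
$\mathcal O(s\log(eN/s))$ rows has a polynomial-time decoder satisfying
\eqref{eq:main} with $\rho=d$ and $\mu=\|\cdot\|_2$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (iii), which implies (i). If $\Omega$
has constant modulus, then the standard basis vectors $\mathbf e_1$ and $\mathbf e_2$
have the same intensities. This includes real alphabets that are not spanning. Now let
$\F=\C$ and $\Omega\subset\alpha+\beta\R$. On vectors whose entries sum to zero, any
matrix over $\Omega$ acts as $\beta$ times a real matrix. Hence
$(1,i,-1-i,0,\dots,0)$ and its conjugate have the same intensities, although they are
not proportional.
\end{proof}

The number of rows in cases (a) and (c) has the optimal order. Indeed, the theorem
gives $\|\x\|_2\le C\|\x\|_1/\sqrt s$ on the kernel of $\cA$, which forces
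$M\gtrsim s\log(eN/s)$ once $s$ exceeds a constant \cite[Chapter 10]{FR}.

The special features of case (b) are forced on every matrix with unimodular entries.
The vectors $(2,1,\varepsilon,0,\dots,0)$ and $(1,2,\varepsilon,0,\dots,0)$ are at
distance $\sqrt2$ and have $\mu=\varepsilon$, while their intensities differ by at most
$4\varepsilon$ each. So the denominator in \eqref{eq:main} has the right order.
Furthermore, $\mathbf e_1+\mathbf w$ and $\mathbf e_2+\mathbf w$ have equal intensities
for arbitrarily small $\mathbf w$ in the kernel. So the extra requirement on $\mu(\x)$
cannot be dropped. That requirement is automatic for $s$-sparse vectors. Thus, without
noise, case (b) recovers exactly every vector with between $3$ and $s$ nonzero entries.

\section{Proof of Theorem~\ref{thm:main}}

The decoder first estimates each $\y_e$ from its own block of intensities. It then
discards the least reliable vertices, aligns the remaining estimates, and finishes with
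a compressive sensing step. We begin with what is needed from the labels.

\subsection{The Labels}

For $\z\in\C^N$ and $u\in V$, define vectors in $\C^q$ by
\[
\bt_u(\z)(k)=\sum_{j:\ h_u(j)=k}z_j,\qquad
\bc_u(\z)=\bt_u(\z)-\frac1q\Big(\sum_jz_j\Big)\one .
\]
Thus $\bc_u(\z)$ is the orthogonal projection of $\bt_u(\z)$ onto $\one^\perp$. For a
family $\bc=(\bc_u)$ and $U\subset V$, write
$\|\bc\|_U=m^{-1}\sum_{u\in U}\|\bc_u\|_2$. Put $S=\min\{N,800s\}$.

\begin{lem}\label{lem:labels}
There are absolute constants $\gamma\in(0,1/2]$ and $K$ such that, if
$m\ge Ks\log(eN/s)$, the following holds with probability at least $1-e^{-m/K}$. For
every $S$-sparse $\z\in\C^N$ and every $\alpha\in\C$,
\begin{equation}\label{eq:upper}
\|\bc(\z)\|_V\le2\|\z\|_2,
\end{equation}
and all but at most $m/200$ vertices $u$ satisfy
\begin{equation}\label{eq:lower}
\|\bc_u(\z)\|_2\ge\tfrac12\|\z\|_2,\qquad
\iota(\bc_u(\z))\ge\tfrac12\iota(\z),\qquad
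\sigma_2(\bc_u(\z)+\alpha\one)_2\ge\gamma\,\sigma_2(\z)_2 .
\end{equation}
\end{lem}

\begin{proof}
For each $k$ the matrix $(1_{h_u(j)=k}-1/q)_{u,j}$ has i.i.d.\ centered entries of
variance at most $1/q$. Apply Theorem~\ref{thm:rip}, sum over $k$, and use the
Cauchy--Schwarz inequality to get \eqref{eq:upper}.

Next fix $\z$, $\alpha$ and $u$. For real unit vectors $\mathbf f,\mathbf f'$ we have
\[
\langle\bc_u(\mathbf f),\bc_u(\mathbf f')\rangle
=\sum_{j,j'}f_jf'_{j'}\big(1_{h_u(j)=h_u(j')}-1/q\big).
\]
The bracketed variables with $j<j'$ are centered and pairwise independent. So this sum
has mean $(1-1/q)\langle\mathbf f,\mathbf f'\rangle$ and variance at most $2/q$. Take
an orthonormal basis of a real plane containing $\re\z$ and $\im\z$. By Markov's
inequality, with probability at least $1-32/q$ the Gram matrix of its image is within
$1/2$ of $(1-1/q)I$ in Frobenius norm. Then
$\|\bc_u(\mathbf f)\|_2\ge\|\mathbf f\|_2/2$ throughout the plane, which gives the
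first two inequalities in \eqref{eq:lower}.

For the third, normalize $\sigma_2(\z)_2=1$ and assume $|z_1|\ge|z_2|\ge\cdots$. The
vector $\mathbf w=\bc_u(\z)+\alpha\one$ is a deterministic shift of $\bt_u(\z)$. We
claim that with probability at least $1-18/q$ it has three entries of modulus at least
$\gamma$.

Suppose first that $|z_3|\ge2\gamma$. Condition on the labels of all $j\ge4$, and let
$\mathbf w^0$ be $\mathbf w$ before $z_1,z_2,z_3$ are added to their bins. If
$\mathbf w^0$ has six entries of modulus at least $\gamma$, then three of them remain
unchanged. Otherwise, with probability at least $1-(5+6+7)/q$, the three remaining
labels are distinct and avoid all such entries. Each of them then produces an entry of
modulus at least $\gamma$.

Suppose instead that $|z_3|<2\gamma$, and condition on the labels of $1$ and $2$. For
fixed $k$, either the real or the imaginary part of $w_k$ is a constant plus a sum of
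independent terms, each bounded by $2\gamma$, with total variance at least $1/(4q)$.
The Berry--Esseen theorem bounds the probability that $|w_k|<\gamma$ by an absolute
constant times $\gamma\sqrt q$. Choose $\gamma$ to make this at most $6/q$, and apply
it to $k=1,2,3$. This proves the claim.

Consider the event that one of the first two inequalities fails, or that $\mathbf w$
has fewer than three entries of modulus at least $\gamma\sigma_2(\z)_2$. It has
probability at most $50/q=0.002$. Fix a support of size $S$, and regard $\z$, $\alpha$
and the three right-hand sides in \eqref{eq:lower} as $2S+5$ real variables. For a
given labeling, the event is determined by the signs of $q+3$ polynomials of degree at
most four. (The condition on $\iota$ says that a $2\times2$ matrix has nonnegative
trace and determinant.) By Theorem~\ref{thm:vc}(ii), these events cut out at most
$\binom NS(200(q+3)m/S)^{2S+5}$ subsets from any $m$ labelings. For $K$ large,
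Theorem~\ref{thm:vc}(i) with $\varepsilon=0.003$ completes the proof.
\end{proof}

From now on we assume that the conclusion of Lemma~\ref{lem:labels} holds, and the
argument is deterministic. Put
\[
\tau=\sigma_s(\x)_1/\sqrt s,\qquad \nu=\|\n\|_1/M,
\]
and let $\x'$ consist of the $2s$ largest entries of $\x$. Split $\x-\x'$ into blocks
of $s$ entries in decreasing order of modulus. The $\ell_2$ norms of these blocks sum
to at most $\tau$, so \eqref{eq:upper} gives
\begin{equation}\label{eq:tail}
\|\x-\x'\|_2\le\tau,\qquad \|\bc(\x-\x')\|_V\le2\tau .
\end{equation}

The final step of the decoder is a penalized program of the type studied in \cite{PJ}.

\begin{lem}\label{lem:cs}
Let $|U|\ge0.8m$, let $\tilde\bc=(\tilde\bc_u)_{u\in U}$ be arbitrary, and let
$\hat\x$ minimize $\|\z\|_1/\sqrt s+12\|\bc(\z)-\tilde\bc\|_U$ over $\z\in\C^N$. Then
every $\x\in\C^N$ satisfies $\|\hat\x-\x\|_2\le\tau+12\|\bc(\x)-\tilde\bc\|_U$.
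\end{lem}

\begin{proof}
Let $\z=\hat\x-\x$, and let $\z'$ consist of its $S$ largest entries. By
\eqref{eq:lower}, $\|\z'\|_2\le3\|\bc(\z')\|_U$. Splitting into blocks as above gives
$\|\z-\z'\|_2\le\|\z\|_1/\sqrt{800s}$ and
$\|\bc(\z-\z')\|_U\le2\|\z\|_1/\sqrt{800s}$. Therefore
\[
\|\z\|_2\le3\|\bc(\z)\|_U+\frac{\|\z\|_1}{4\sqrt s}.
\]
Let $r=\|\bc(\x)-\tilde\bc\|_U$ and $\hat r=\|\bc(\hat\x)-\tilde\bc\|_U$, so that
$\|\bc(\z)\|_U\le r+\hat r$. Separating the positions of the $s$ largest entries of
$\x$ from the others, and using the minimality of $\hat\x$, we get
\[
\frac{\|\z\|_1}{\sqrt s}\le2\|\z\|_2+2\tau+\frac{\|\hat\x\|_1-\|\x\|_1}{\sqrt s}
\le2\|\z\|_2+2\tau+12(r-\hat r).
\]
Together these give $\|\z\|_2\le6r+\|\z\|_2/2+\tau/2$.
\end{proof}

\subsection{Phase Retrieval on One Edge}

For $\y,\z\in\F^Q$ put $H=\y\y^*-\z\z^*$, and let $\Delta(\y,\z)$ denote
\[
\text{(a)}\ \ \|H\|_F,\qquad
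\text{(b)}\ \ \max\Big\{\max_{k\ne l}|H_{kl}|,\ |\tr H|\Big\},\qquad
\text{(c)}\ \ \|\re H\|_F
\]
in the three cases.

\begin{lem}\label{lem:span}
In each case $\Delta(\y,\z)\lesssim\big\||\cP_0\y|^2-|\cP_0\z|^2\big\|_1$.
\end{lem}

\begin{proof}
Both sides are seminorms of $H$ on the finite-dimensional space of self-adjoint
matrices over $\F$. So it is enough to show that the left side vanishes whenever
$\sum_{k,l}H_{kl}a_k\overline{a_l}=0$ for all $\mathbf a\in\Omega^Q$.

Let $\Omega$ be spanning. Taking a difference in the coordinate $a_k$ and then in
$a_l$, where $k\ne l$, gives $\re(H_{kl}\alpha\overline\beta)=0$ for all
$\alpha,\beta\in\Omega-\Omega$. Hence $H_{kl}=0$. What remains is
$\sum_kH_{kk}|a_k|^2=0$. If the modulus is nonconstant, changing one coordinate gives
$H_{kk}=0$. If it is constant, then it is nonzero and $\tr H=0$. This proves (a) and
(b). In case (c) the functionals depend only on $\re H$, to which the real version of
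(a) applies.
\end{proof}

In cases (a) and (c), Lemma~\ref{lem:lift} converts this into a bound on
$\rho(\y,\z)$. Case (b) needs a substitute which does not use the individual diagonal
entries of $H$.

\begin{lem}\label{lem:offdiag}
In case \textup{(b)}, $\sigma_2(\y)_2\,d(\y,\z)\lesssim\Delta(\y,\z)$. Moreover, if
$\Delta(\y,\z)\le\sigma_2(\y)_2\|\y\|_2/(2Q)$, then
$\sigma_2(\z)_2\gtrsim\sigma_2(\y)_2$.
\end{lem}

\begin{proof}
Write $\Delta=\Delta(\y,\z)$. After permuting, scaling and changing phases, we may
assume that $1=y_1\ge|y_2|\ge|y_3|\ge\cdots$, that $y_3\ne0$, and that $z_1=r\ge0$.
Then $\sigma_2(\y)_2\le\sqrt Q|y_3|$, $\|\y\|_2^2\le Q$, and $\|\z\|_2^2\le Q+\Delta$.
If $\Delta>|y_3|/2$, then $d(\y,\z)\lesssim1+\Delta\lesssim\Delta/|y_3|$, and the
hypothesis of the second assertion fails.

So let $\Delta\le|y_3|/2$. Then $\|\z\|_2\lesssim1$ and
\begin{equation}\label{eq:firstcol}
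|y_k-rz_k|\le\Delta\qquad(k\ge2).
\end{equation}
In particular $r|z_k|\ge|y_k|/2$ for $k=2,3$. Thus $r,|z_2|,|z_3|\gtrsim|y_3|$, which
proves the second assertion.

For the first assertion, \eqref{eq:firstcol} shows that it suffices to prove
$|r^2-1|\lesssim\Delta/|y_3|$. Consider the identity
$(r|z_2|)(r|z_3|)=r^2|z_2z_3|$. Its left side equals $|y_2y_3|+\mathcal O(\Delta)$ and
is at least $|y_2y_3|/4$. Also, $|z_2z_3|$ is within $\Delta$ of $|y_2y_3|$ and so is
at most $2|y_3|$. It follows that
\[
|r^2-1|\,|y_2y_3|\lesssim\Delta,\qquad r^2\ge|y_2|/8 .
\]
If $|y_2|\ge1/(16Q)$ we are done. Otherwise
$T=\sum_{k\ge2}|y_k|^2\le Q|y_2|^2\le r^2/2$. By \eqref{eq:firstcol} and the bound on
the trace,
\[
r^4+T+\mathcal O(|y_2|\Delta)=r^2\|\z\|_2^2=r^2(1+T)+\mathcal O(r^2\Delta).
\]
Hence $(r^2-1)(r^2-T)=\mathcal O(r^2\Delta)$, and so $|r^2-1|\lesssim\Delta$.
\end{proof}

\subsection{Aligning the Estimates}

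We align phases by pruning the graph, as in \cite{ABFM}, and solving a semidefinite
relaxation, as in \cite{Singer,DJ}. To obtain \eqref{eq:main} we need an error bound
which is linear in the $\ell_1$ norm of the noise.

\begin{lem}\label{lem:sync}
Suppose we are given $U_1\subset V$ with $|V\setminus U_1|\le m/10$, and unimodular
numbers $\omega_{uv}=\overline{\omega_{vu}}$ for the edges inside $U_1$. In polynomial
time one can find $U\subset U_1$ with $|V\setminus U|\le2|V\setminus U_1|$, and
unimodular numbers $(\hat\zeta_u)_{u\in U}$, such that all unimodular $(\zeta_u)$
satisfy
\[
\min_{|\zeta|=1}\sum_{u\in U}|\hat\zeta_u-\zeta\zeta_u|\lesssim
\eta:=\sum_{uv\in E,\ u,v\in U_1}|\omega_{uv}-\zeta_u\overline{\zeta_v}| .
\]
The same holds with signs in place of unimodular numbers throughout.
\end{lem}

\begin{proof}
Starting from $U_1$, repeatedly delete a vertex with fewer than $D/2$ remaining
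neighbors, and let $U$ be the final set. If $U_1=V$, nothing is deleted. Otherwise,
suppose that the complement $R$ of the current set reaches size $2|V\setminus U_1|$.
Then $R$ spans more than $D|R|/4$ edges. But the eigenvalue bound allows at most
$\frac12D|R|(|R|/m+1/10)\le0.15D|R|$ edges. This proves the bound on $|V\setminus U|$.

Let $E_U$ be the set of edges inside $U$. All degrees in $(U,E_U)$ are at least $D/2$,
and by interlacing its second adjacency eigenvalue is at most $D/10$. So its Laplacian
has second smallest eigenvalue at least $0.4D$. For vectors $g_u$ with mean $g$, and
for real numbers $\theta_u$, it follows that
\begin{equation}\label{eq:poincare}
\sum_{u\in U}\|g_u-g\|_2^2\lesssim\sum_{uv\in E_U}\|g_u-g_v\|_2^2,\qquad
\frac1{|U|}\sum_{u,v\in U}|\theta_u-\theta_v|\lesssim\sum_{uv\in E_U}|\theta_u-\theta_v| .
\end{equation}
To get the second inequality, apply the first to the indicators of the sets
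$\{u:\theta_u>t\}$ and integrate over $t$.

Let $W$ minimize $\sum_{uv\in E_U}|W_{uv}-\omega_{uv}|$ among positive semidefinite
matrices with unit diagonal. Write
$\overline{\zeta_u}W_{uv}\zeta_v=\langle g_u,g_v\rangle$ with unit vectors $g_u$.
Comparison with the feasible matrix $W^0=(\zeta_u\overline{\zeta_v})$ gives
\[
\sum_{uv\in E_U}|\langle g_u,g_v\rangle-1|\le2\eta .
\]
Put $w_u=g_u-g$ and $\theta_u=\im\langle w_u,g\rangle$. We have
$2\re(1-\langle g_u,g_v\rangle)=\|w_u-w_v\|_2^2$, so \eqref{eq:poincare} gives
$\sum_u\|w_u\|_2^2\lesssim\eta$. We also have
$\im\langle g_u,g_v\rangle=\theta_u-\theta_v+\im\langle w_u,w_v\rangle$. Therefore
\[
\big|\langle g_u,g_v\rangle-1-i(\theta_u-\theta_v)\big|
\le2\big(\|w_u\|_2^2+\|w_v\|_2^2\big)\qquad(u,v\in U).
\]
Summing this over edges gives $\sum_{E_U}|\theta_u-\theta_v|\lesssim\eta$. Summing it
over all pairs and using \eqref{eq:poincare} then gives
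$\|W-W^0\|_1\lesssim|U|\eta$, where the norm is entrywise.

Round each column of $W$ entrywise to a nearest unimodular vector $\xi$. Among these
$|U|$ vectors, let $\hat\zeta$ minimize $\|\xi\xi^*-W\|_1$. Some column of $W$ is
within $\mathcal O(\eta)$ of the same column of $W^0$ in $\ell_1$, and rounding at most
doubles this error. For that column $\|\xi\xi^*-W^0\|_1\lesssim|U|\eta$. By the
triangle inequality, $\|\hat\zeta\hat\zeta^*-W^0\|_1\lesssim|U|\eta$ as well, and the
column of this difference with the smallest norm gives the lemma. For signs, use real
matrices $W$.
\end{proof}

For an edge $e=uv$ put $\bp_e=(\bc_u(\x),\bc_v(\x))\in\C^{2q}$. Suppose we have a set
$U_0\subset V$ and an estimate $\hat\bp_e$ for every edge meeting $U_0$. Define
\begin{equation}\label{eq:delta}
\delta_u=\sum_{e\ni u}\rho(\hat\bp_e,\bp_e),\qquad
\delta=\frac1m\sum_{u\in U_0}\delta_u .
\end{equation}

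\begin{prop}\label{prop:glue}
Suppose that $\rho=d$ and $|U_0|\ge0.94m$, or that $\rho=d_*$ and $|U_0|\ge0.99m$. From
$U_0$ and the estimates $\hat\bp_e$ one can compute, in polynomial time, a vector
$\hat\x$ with $\rho(\hat\x,\x)\lesssim\tau+\delta$.
\end{prop}

\begin{proof}
Let $\hat\bc_{e,u}$ be the half of $\hat\bp_e$ which belongs to $u$. For each
$u\in U_0$ fix an edge $e(u)\ni u$, and put $\hat\bc_u=\hat\bc_{e(u),u}$.

\emph{The case $\rho=d$.} Choose unimodular $\zeta_e$ with
$\|\hat\bp_e-\zeta_e\bp_e\|_2=d(\hat\bp_e,\bp_e)$, and put $\zeta_u=\zeta_{e(u)}$. Then
$\|\hat\bc_{e,u}-\zeta_e\overline{\zeta_u}\hat\bc_u\|_2\le2\delta_u$. The decoder
computes a unimodular $\omega_{e,u}$ minimizing
$\|\hat\bc_{e,u}-\omega_{e,u}\hat\bc_u\|_2$, which therefore satisfies
\begin{equation}\label{eq:relphase}
|\omega_{e,u}-\zeta_e\overline{\zeta_u}|\,\|\hat\bc_u\|_2\le4\delta_u .
\end{equation}

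Form $U_1$ by removing from $U_0$ the $m/100$ vertices with the smallest
$\|\hat\bc_u\|_2$ and the $m/100$ with the largest. We claim that
\begin{equation}\label{eq:trim}
\tfrac12\|\x\|_2-401(\tau+\delta)\le\|\hat\bc_u\|_2\lesssim\|\x\|_2+\tau+\delta
\qquad(u\in U_1).
\end{equation}
The upper bound follows from Markov's inequality, because
$\|\hat\bc\|_{U_0}\le2\|\x\|_2+2\tau+\delta$. For the lower bound, \eqref{eq:lower}
gives $\|\bc_u(\x')\|_2\ge(\|\x\|_2-\tau)/2$ with at most $m/200$ exceptions. By
\eqref{eq:tail} and Markov's inequality,
$\|\bc_u(\x-\x')\|_2+\delta_u\le200(2\tau+\delta)$ with at most $m/200$ further
exceptions in $U_0$. So the lower bound fails for at most $m/100$ vertices of $U_0$,
and these are removed.

Apply Lemma~\ref{lem:sync} to $U_1$, with
$\omega_{uv}=\overline{\omega_{e,u}}\,\omega_{e,v}$ for $e=uv$. It returns a set $U$
with $|U|\ge0.84m$. Put $\tilde\bc_u=\overline{\hat\zeta_u}\,\hat\bc_u$, and let
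$\hat\x$ be the minimizer in Lemma~\ref{lem:cs}. For every unimodular $\zeta$,
\[
\|\tilde\bc-\bc(\overline\zeta\x)\|_U\le\delta+
\frac1m\sum_{u\in U}|\hat\zeta_u-\zeta\zeta_u|\,\|\hat\bc_u\|_2 .
\]
If $\|\x\|_2\le2000(\tau+\delta)$, the right side is $\mathcal O(\tau+\delta)$ by
\eqref{eq:trim}. Otherwise $\|\hat\bc_u\|_2$ is comparable to $\|\x\|_2$ on $U_1$. Then
\eqref{eq:relphase} gives $\eta\lesssim m\delta/\|\x\|_2$ in Lemma~\ref{lem:sync}, and
the right side is $\mathcal O(\delta)$ for the best $\zeta$. In both cases
Lemma~\ref{lem:cs}, applied to $\overline\zeta\x$, finishes the argument.

\emph{The case $\rho=d_*$.} We first decide which estimates to conjugate. Write
$\z^{(1)}=\z$ and $\z^{(-1)}=\overline\z$. Choose signs $\epsilon_e$ with
$d(\hat\bp_e,\bp_e^{(\epsilon_e)})=d_*(\hat\bp_e,\bp_e)$, and put
$\epsilon_u=\epsilon_{e(u)}$. The decoder computes a sign $\omega_{e,u}$ minimizing
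$d(\hat\bc_{e,u},\hat\bc_u^{(\omega_{e,u})})$. The sign $\epsilon_e\epsilon_u$ makes
this distance at most $2\delta_u$. Since
$d(\z,\overline\z)=2\iota(\z)$, we get
\begin{equation}\label{eq:relsign}
|\omega_{e,u}-\epsilon_e\epsilon_u|\,\iota(\hat\bc_u)\le4\delta_u .
\end{equation}

Form $U_1$ by removing from $U_0$ the $m/100$ vertices with the smallest
$\iota(\hat\bc_u)$ and the $m/100$ with the largest $\sum_{e\ni u}\iota(\hat\bp_e)$.
Then
\begin{equation}\label{eq:trim2}
\iota(\hat\bc_u)\ge\tfrac12\iota(\x)-401(\tau+\delta),\qquad
\iota(\hat\bp_e)\lesssim\iota(\x)+\tau+\delta\qquad(u\in U_1,\ e\ni u).
\end{equation}
The first bound is proved exactly as in \eqref{eq:trim}, using the second inequality of
\eqref{eq:lower}. For the other, rotate $\x$ so that $\|\im\x\|_2=\iota(\x)$. For
$e=uv$ we have $\iota(\bp_e)\le\|\bc_u(\im\x)\|_2+\|\bc_v(\im\x)\|_2$. Also
$\|\bc(\im\x)\|_V\le2\iota(\x)+2\tau$ by \eqref{eq:upper} and \eqref{eq:tail}. Markov's
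inequality now gives the second bound.

Apply the sign version of Lemma~\ref{lem:sync} with
$\omega_{uv}=\omega_{e,u}\omega_{e,v}$. It returns signs $\hat\epsilon_u$ on a set $U$
with $|U|\ge0.94m$. For each edge $e$ meeting $U$, choose an endpoint $u\in U$ and put
$\hat\epsilon_e=\omega_{e,u}\hat\epsilon_u$. For either sign $\epsilon$,
\[
d\big(\hat\bp_e^{(\hat\epsilon_e)},\bp_e^{(\epsilon)}\big)\le
d_*(\hat\bp_e,\bp_e)+2\iota(\hat\bp_e)\,1_{\hat\epsilon_e\ne\epsilon\epsilon_e}.
\]
If $\iota(\x)\le2000(\tau+\delta)$, the last term is $\mathcal O(\tau+\delta)$ by
\eqref{eq:trim2}. Otherwise \eqref{eq:relsign}, \eqref{eq:trim2} and
Lemma~\ref{lem:sync} show that, for one choice of $\epsilon$, only
$\mathcal O(m\delta/\iota(\x))$ edges have $\hat\epsilon_e\ne\epsilon\epsilon_e$. Each
of them contributes $\mathcal O(\iota(\x))$. In both cases the vectors
$\hat\bp_e^{(\hat\epsilon_e)}$ are estimates for the signal $\x^{(\epsilon)}$ whose
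error \eqref{eq:delta} over $U$, measured by $d$, is $\mathcal O(\tau+\delta)$. The case
$\rho=d$ now applies.
\end{proof}

\subsection{Completing the Proof}

Let $\bb_e=|\cP_0\y_e|^2+\n_e$ be the block of \eqref{eq:data} belonging to $e$. The
decoder lets $\hat\y_e$ minimize $\||\cP_0\z|^2-\bb_e\|_1$ over $\z\in\F^Q$. By
Lemma~\ref{lem:span} a minimizer exists, and
\begin{equation}\label{eq:local}
\Delta(\hat\y_e,\y_e)\lesssim\|\n_e\|_1,\qquad
\mu(\hat\y_e)\,\rho(\hat\y_e,\y_e)\lesssim\|\n_e\|_1 .
\end{equation}
The second bound follows from the first by Lemma~\ref{lem:lift} or
Lemma~\ref{lem:offdiag}.

For $e=uv$, the vectors $\bt_u(\x)$ and $\bt_v(\x)$ are the row and column sums of the
array \eqref{eq:bins}. So $\bp_e=L\y_e$ for a fixed real matrix $L$. The decoder sets
$\hat\bp_e=L\hat\y_e$, which gives
$\rho(\hat\bp_e,\bp_e)\lesssim\rho(\hat\y_e,\y_e)$. It forms $U_0$ by removing from $V$
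the $m/100$ vertices with the smallest $\min_{e\ni u}\mu(\hat\y_e)$, and applies
Proposition~\ref{prop:glue}. It remains to bound $\delta$. Let $K$ be a sufficiently
large constant depending on $\Omega$.

\emph{Strong signals.} Assume that $\mu(\x)>K\tau$. Assume also that
$\nu\le\mu(\x)^2/K$ in cases (a) and (c), and that $\nu\le\mu(\x)\|\x\|_2/K$ in case
(b). Apply \eqref{eq:lower} with $\z=\x'$ and $\alpha=\sum_jx_j/q$. With two uses of
Markov's inequality, we find that all but $m/100$ vertices $u$ satisfy \eqref{eq:lower}
together with
\[
\|\bc_u(\x-\x')\|_2\le800\tau,\qquad \sum_{e\ni u}\|\n_e\|_1\lesssim\nu .
\]
Fix such a vertex. We have $\bt_u(\x)=\bc_u(\x')+\alpha\one+\bc_u(\x-\x')$, and the
projection onto $\one^\perp$ increases neither $\|\cdot\|_2$ nor $\iota$. So in all
three cases
\[
\mu(\bt_u(\x))\ge\gamma\big(\mu(\x)-\tau\big)-800\tau\gtrsim\mu(\x),
\]
and likewise $\|\bt_u(\x)\|_2\gtrsim\|\x\|_2$. For $e\ni u$, the summation map
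$\y_e\mapsto\bt_u(\x)$ is real, has norm $\sqrt q$, and preserves $2$-sparsity. Hence
$\mu(\y_e)\gtrsim\mu(\x)$ and $\|\y_e\|_2\gtrsim\|\x\|_2$.

It follows that $\mu(\hat\y_e)\gtrsim\mu(\x)$. In cases (a) and (c) this is because
Lemma~\ref{lem:lift} gives $\rho(\hat\y_e,\y_e)\lesssim\sqrt\nu\le\mu(\x)/\sqrt K$. In
case (b) it is the second assertion of Lemma~\ref{lem:offdiag}. By the choice of $U_0$,
the bound $\mu(\hat\y_e)\gtrsim\mu(\x)$ then holds for every edge meeting $U_0$.
Summing \eqref{eq:local} gives $\delta\lesssim\nu/\mu(\x)$, which proves
\eqref{eq:main}.

\emph{The remaining signals in cases \textup{(a)} and \textup{(c)}.} For every $\x$,
Lemma~\ref{lem:lift} gives $\rho(\hat\y_e,\y_e)\lesssim\|\n_e\|_1^{1/2}$. So
$\delta\lesssim\sqrt\nu$ by the Cauchy--Schwarz inequality, which proves the last
assertion of the theorem. If $\mu(\x)\le K\tau$ or $\nu>\mu(\x)^2/K$, then
\[
\sqrt\nu\le\mu(\x)+\nu/\mu(\x)\lesssim\tau+\nu/\mu(\x),
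\]
and \eqref{eq:main} follows again.

\emph{The remaining signals in case \textup{(b)}.} Taking $C>K$, we have
$\mu(\x)>K\tau$ by hypothesis. So we may assume $\nu>\mu(\x)\|\x\|_2/K$. The matrix
$L^*L$ has constant diagonal $2(1-1/q)$, and therefore
\[
\big|\|\hat\bp_e\|_2^2-\|\bp_e\|_2^2\big|\lesssim\Delta(\hat\y_e,\y_e)\lesssim\|\n_e\|_1 .
\]
Thus $d(\hat\bp_e,\bp_e)\lesssim\|\bp_e\|_2+\|\n_e\|_1^{1/2}$. Using \eqref{eq:upper}
and \eqref{eq:tail}, we obtain
\[
\delta\lesssim\|\x\|_2+\tau+\sqrt\nu\lesssim\|\x\|_2+\tau+\nu/\|\x\|_2
\lesssim\tau+\nu/\mu(\x).
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}

The construction is generic in the same sense as that of \cite{IVW}. In case (a) we
used only the inequality of Lemma~\ref{lem:span}, and by compactness it holds for every
matrix $\cP_0$ which does phase retrieval on $\F^Q$. So any one phase retrieval matrix
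with $Q$ columns yields compressive phase retrieval matrices of optimal order for all
$s$ and $N$, obtained simply by stacking copies of its columns.

Our result concerns orders of growth. The constants produced by the proof are far too
large for practice, and we have not run numerical experiments. For complex vectors we
have also not determined what can be recovered with the remaining alphabets that lie on
a line, such as $\{\pm1\}$. Corollary~\ref{cor} shows only that some information must
be lost. Finally, the outer factor in \eqref{eq:A} is not itself a phase retrieval
matrix. We do not know whether a $0/1$ matrix of optimal size can be the product of a
uniformly stable phase retrieval matrix and a compressive sensing matrix.

\end{document}
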